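# One Set, One per Atom, or Exponentially Many: Ensemble Representations of Invariant Rules for Ordering Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of sets of prior probabilities asserts an ordering when the posteriors from at least one of its sets agree on it. Snow used one set per atom to model ignorance which yields to evidence. This paper determines what else can be expressed with fewer than exponentially many sets. We consider rules which turn positive likelihoods on finite domains into partial qualitative probabilities. The rules are assumed to consult only the likelihoods of the atoms being compared, and to be unaffected when all atoms are split alike. For large domains of $N$ atoms, every such rule needs exactly one set, exactly $N$ sets, or at least exponentially many. The first two classes are described completely. The second consists of just those subexponential rules which begin in ignorance and are able to learn. Within that class, Snow's rules are the only ones which never retract a conclusion when the evidence for it is repeated.

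## 1. INTRODUCTION

Snow (1994a) showed that a natural pattern of belief, ignorance which gives way to a partial ordering as evidence arrives, cannot be obtained by applying Bayes' formula to one set of priors when there are three or more atoms. His remedy was an *ensemble* of sets, one for each atom, any of which may warrant an ordering. The resulting rule compares the best supported atoms on the two sides (see also Snow, 1994b). Related comparisons appear in possibility theory (Dubois, Fargier and Prade, 1998) and in likelihood inference (Zhang, 2009). Further obstacles to learning from a single set were found by Piatti et al. (2009).

Collections of sets have since become familiar in decision theory (Lehrer and Teper, 2011; Hara, Ok and Riella, 2019; Chandrasekher et al., 2022) and in risk measurement (Castagnoli et al., 2022). That work shows that they can represent nearly any monotone criterion if the number of sets is unlimited. Mere representability therefore says little in favor of a rule. What is remarkable about Snow's ensemble is that it is small. One would like to know whether it is the first step of a long hierarchy, in which $N^2$ or $N^3$ sets capture ever subtler beliefs about $N$ atoms.

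The present paper shows that there is no such hierarchy among rules which meet three assumptions. The orderings must be partial qualitative probabilities, a comparison must depend only on the likelihoods of the atoms compared, and an irrelevant question must make no difference. A rule of this kind which does not need exponentially many sets has one of two forms. Either it compares total likelihoods with a fixed margin of safety, and one set represents it, or it applies concave tests to the likelihoods divided by the greatest of them, and one set per atom represents it. The second form occurs exactly when the rule starts from ignorance and can learn. Under these assumptions, then, *learning from ignorance is the only thing that a subexponential ensemble can do and a single set cannot*.

The nearest mathematical precedents are of two kinds. Mao and Wang (2020) relate minima of symmetric convex criteria to second-order stochastic dominance. Our sets need not be symmetric, and Snow's are not, so concavity has to be extracted from their number alone. Lubin, Vielma and Zadik (2022) and Cevallos, Weltge and Zenklusen (2018) give lower bounds for mixed-integer descriptions of sets. We know of no earlier classification of belief rules by the size of their ensembles.

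## 2. NOTATION AND ASSUMPTIONS ABOUT RULES

A *domain* is a finite non-empty set of exclusive and exhaustive atoms. Sentences are identified with sets of atoms. Evidence $e$ gives each atom a likelihood $L(s)=p(e\mid s)$. Densities are allowed, and refuted atoms are removed from the domain, so likelihoods are arbitrary positive numbers. As in Snow's paper,

$$S >e> T$$

says that $S$ is at least as worthy of belief as $T$, given $e$. A *rule* specifies this relation for every domain and every assignment of likelihoods. The assumptions are:

**B1.** (Partial qualitative probability) The relation is transitive. For every $S$, **true** $>e> S$ and $S >e>$ **false**, but not **false** $>e>$ **true**. If $U$ excludes both $S$ and $T$, then $S\cup U >e> T\cup U$ if and only if $S >e> T$.

**B2.** (Symmetry and locality) For exclusive $S$ and $T$, whether $S >e> T$ depends only on the multiset of likelihoods in $S$ and the multiset of likelihoods in $T$. It does not otherwise depend on the domain.

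**B3.** (Irrelevant questions) If every atom is split into the same number of new atoms, each inheriting its likelihood, then the orderings among the original sentences are unchanged.

A rule is *ignorant* if, when all likelihoods are equal, it asserts $S >e> T$ only where $T$ implies $S$. This is Snow's assumption A1. A rule *learns* if, for some domain and evidence, it asserts $S >e> T$ although $T$ does not imply $S$.

**Definition.** An *ensemble* is a non-empty collection of non-empty sets of priors on a domain. It asserts $S >e> T$ if, for at least one of its sets $C$,

$$\sum_{s\in S}p(s)L(s)\ \ge\ \sum_{t\in T}p(t)L(t)\qquad\text{for all }p\in C.$$

It *represents* a rule on that domain if the two make the same assertions for all evidence. We write $m(N)$ for the fewest sets in a representation on $N$ atoms, with $m(N)=\infty$ if there is no finite one. The rule is *exponential* if, for some $c>1$, $m(N)\ge c^N$ for all large $N$. Otherwise it is *economical*.

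## 3. COMMENTARY ON THE ASSUMPTIONS

Assumption B1 is Snow's weakening of de Finetti's (1937) axioms, with the rule that asserts everything excluded. Its last clause is called quasi-additivity.

Assumption B2 is a comparative version of the symmetry and embedding principles of Walley (1991). A believer without background information has no use for the names of the atoms, nor for the way the possibilities outside a comparison happen to be described.

Assumption B3 concerns enlarging the domain by a question on which the evidence is silent, such as the outcome of an unrelated die roll. It is much weaker than invariance under arbitrary refinement. Bayesian updating of the uniform prior satisfies B1-B3, as does Snow's rule. We do not assume ignorance, learning, or Snow's impartiality condition A4.

Economy is a mild demand. It asks only that, for each $c>1$, there be infinitely many $N$ with $m(N)<c^N$. The sets may be of any shape, and the ensembles for different domains may be unrelated.

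## 4. ENSEMBLES AS UNIONS OF CONES

The *list* of a comparison between $S$ and $T$ is the vector with entry $L(s)$ on $S\setminus T$, entry $-L(t)$ on $T\setminus S$, and zeros elsewhere. Every real vector is the list of some comparison. By quasi-additivity and B2, the list decides the comparison. Let $K$ be the set of asserted lists, including the empty one, and let $K_N$ be those of length $N$.

We write $x\oplus y$ for concatenation, $x^{(n)}$ for $n$ concatenated copies of $x$, and $x+\delta$ for the result of adding $\delta$ to each entry. Thus $1^{(j)}$ is a list of $j$ ones. Inequalities between lists are entrywise.

**Lemma 1.** The rules satisfying B1 and B2 correspond to the sets $K$ with these properties:

**(K1)** Membership is unaffected by permuting entries and by inserting or deleting zeros. Every list $x\ge0$ belongs to $K$, and no non-zero list $x\le 0$ does.

**(K2)** If $u\oplus w$ and $v\oplus(-w)$ belong to $K$, then so does $u\oplus v$.

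Such a rule satisfies B3 just in case

**(K3)** for every $n\ge1$, $x\in K$ if and only if $x^{(n)}\in K$.

It is *representable*, meaning that it has a finite or infinite ensemble on every domain, just in case

**(K4)** $K$ is closed under multiplication by positive numbers and under raising entries.

If (K4) holds and $K_N$ is closed, then $m(N)$ is the least number of convex sets whose union is $K_N$.

**Proof.** Property (K1) restates B2 together with the clauses of B1 about **true** and **false**, and (K3) restates B3. For any $S$, $T$ and $U$, the lists of $(S,T)$ and $(T,U)$ have opposite entries wherever both are non-zero, and their sum is the list of $(S,U)$. Up to order and zeros, the three lists are therefore $u\oplus w$, $v\oplus(-w)$ and $u\oplus v$. Every such triple occurs in some domain, so (K2) is transitivity.

A set of priors $C$ asserts the lists in

$$C^*=\{x: p\cdot x\ge0\text{ for all }p\in C\}.$$

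By separation, the sets $C^*$ are exactly the closed convex cones, other than $\mathbb R^N$, which contain the non-negative orthant. An ensemble represents the rule when the union of its cones is $K_N$. This implies (K4). Conversely, under (K4), the cone generated by any $x\in K_N$ and the orthant is closed and lies in $K_N$. If $K_N$ is also closed, then the closed cone generated by the orthant and any convex subset of $K_N$ lies in $K_N$. //

Taking $w$ empty in (K2) shows that $K$ is closed under concatenation.

For a representable rule, define the *reach*

$$a=\sup\{b\ge0: 1^{(j)}\oplus(-b)\in K\text{ for some }j\}\in[0,\infty].$$

Three facts follow from (K4) and concatenation. The rule learns just in case $a>0$. A member of $K$ with no entry above $1$ has no entry below $-a$. Any list with entries in $(-a,1]$ becomes a member of $K$ when enough ones are appended.

## 5. TWO FAMILIES OF RULES WITH SMALL ENSEMBLES

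Let $x^+$ be the sum of the positive entries of $x$, and $x^-$ the sum of the absolute values of its negative entries.

**Definition.** The *sum rule* with margin $\kappa\in[1,\infty]$ asserts $x$ if $x^+\ge\kappa x^-$. For $\kappa=\infty$, this means $x\ge 0$.

Margin $1$ gives the uniform prior. Margin $\infty$ gives the set of all priors, which never learns.

**Definition.** A *test* is a concave non-decreasing function $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$. A list $x$ *passes* the test if $x\ge0$, or if its largest entry $M$ is positive and

$$\sum_i\psi(x_i/M)\ \ge\ 0 .$$

An *anchored rule* asserts the lists which pass every test in some family $\Psi$, where

(i) for each $j\ge1$, some $\psi\in\Psi$ has $j\psi(1)+\psi(-1)<0$, and

(ii) some list with a negative entry passes every test in $\Psi$.

Snow's rule with parameter $0<\pi<1/2$ is the anchored rule with the single test $\min(t+a,0)$, where $a=\pi/(1-\pi)$. It requires each likelihood in $T\setminus S$ to be at most $a$ times the greatest likelihood in $S\setminus T$ (Snow, 1994a, Theorem 1). Adding the test $\psi(t)=t$ gives a different anchored rule, obtained by putting the uniform prior into each of his sets.

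For $M>0$, put $\psi_M(x)=\sum_iM\psi(x_i/M)$. Concavity and $\psi(0)=0$ give the following standard facts.

**(T1)** $\psi_M(x)$ is continuous and jointly concave in $(M,x)$. It is non-decreasing in $M$ and in each entry.

**(T2)** $\psi(t)+\psi(-t)\le0$.

**(T3)** $\psi(\theta t)\ge\theta\psi(t)$ for $0\le\theta\le1$. In particular, dividing an entry into several equal parts does not decrease $\psi_M$.

**Theorem 1.** Sum rules and anchored rules satisfy B1-B3. A sum rule has $m(N)=1$. An anchored rule is ignorant, learns, and has $m(N)\le N$, with equality for all large $N$.

**Proof.** For a sum rule, (K1) and (K3) are immediate, and (K2) follows by adding two inequalities, since $\kappa\ge1$. The set $K_N$ is a closed convex cone containing the orthant. For finite $\kappa$, the corresponding priors are those with $p(s)\le\kappa p(t)$ for all $s$ and $t$, a class of the kind studied by DeRobertis and Hartigan (1981).

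For an anchored rule, (K1), (K3) and (K4) follow from the definition and (T1). Condition (ii) is learning. Condition (i) and (K4) give:

> (*) In a member of $K$, every negative entry is smaller in absolute value than the largest entry.

So the rule is ignorant. Each $K_N$ is closed, because a limit of members passes the tests by continuity if it has a positive entry, and is zero by (*) otherwise.

To check (K2), let $x=u\oplus w$ and $y=v\oplus(-w)$ be members, not both zero, and let $M$ be the largest entry of $x\oplus y$. Every non-zero entry of $w$ is, up to sign, a negative entry of $x$ or $y$. By (*), $M$ is therefore the largest entry of $u\oplus v$. By (T2) and (T1),

$$\psi_M(u\oplus v)\ \ge\ \psi_M(x)+\psi_M(y)\ \ge\ 0\qquad\text{for all }\psi\in\Psi.$$

For each atom $s$, the members of $K_N$ whose largest entry is attained at $s$ form a convex set, by (T1). Hence $m(N)\le N$.

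For the reverse inequality we use the midpoint argument of Lubin, Vielma and Zadik (2022). The reach satisfies $0<a\le1$. Choose $b$ with $a/2<b<a$, and $j\ge1$ with $1^{(j)}\oplus(-b,-b)\in K$. For large $N$, put $\eta=(j-1)/(N-3)\le1$. For each atom $s$, form a list with $1$ at $s$, with $-b$ at two of the first three atoms, chosen different from $s$, and with $\eta$ elsewhere. These $N$ lists belong to $K$ by (T3).

The midpoint of any two has an entry $-b$ and no entry above $(1+\eta)/2$. For large $N$ we have $2b/(1+\eta)>a$, so the midpoint is not in $K$. No convex subset of $K_N$ contains two of the lists. //

## 6. WHAT A SMALL ENSEMBLE IS FORCED TO ASSERT

Throughout this section, the rule satisfies B1 and B2 and is representable. Assumption B3 is not used. Call a test *valid* if every member of $K$ passes it. We shall show that a small ensemble cannot enforce any restriction beyond the valid tests, apart from small errors and the splitting of atoms.

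A *mixture* is a convex combination of members of $K$, all of the same length, which have no entry above $1$. Permutations and concatenations of mixtures are mixtures. A mixture also remains one when an entry is raised to a value at most $1$.

A *transfer* replaces two entries $t>t'$ by $t-\gamma$ and $t'+\gamma$, where $0\le\gamma\le t-t'$. The result is a convex combination of the list and one of its permutations, so transfers also preserve mixtures. Let $H$ be the set of lists which become mixtures when enough zeros are inserted.

**Lemma 2.** Suppose that $a>0$, that $x$ has entries in $I=(-a,1]$, and that $\sum_i\psi(x_i)\ge0$ for every valid test $\psi$. Then for each $\varepsilon>0$ there are integers $n\ge1$ and $0\le h\le\varepsilon n$ with $x^{(n)}\oplus1^{(h)}\in H$.

**Proof.** We begin with a separation argument of the usual kind. Let $V$ be the real vector space with a basis element $[t]$ for each non-zero $t\in I$. Put $[0]=0$, and $[y]=\sum_i[y_i]$ for a list $y$. A *move* either raises one entry within $I$, or replaces two entries in $I$ by two copies of their average. Let $P$ be the convex cone generated by

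- the elements $[y]$, where $y\in K$ has entries in $I$, and
- the elements $[z']-[z]$, where a move takes $z$ to $z'$.

We claim that $[x]+\varepsilon[1]\in P$ for every $\varepsilon>0$. Suppose this fails for some $\varepsilon$.

We have $[1]\in P$. For each $t\in I$, both $r[1]+[t]$ and $r[1]-[t]$ lie in $P$ for large $r$. So for every $v\in V$, $r[1]-v\in P$ for large $r$. Since $P\ne V$, it follows that $-[1]\notin P$. Consequently

$$q(v)=\inf\{r: r[1]-v\in P\}$$

is finite and sublinear, and $q(-[x])\ge\varepsilon$. The Hahn-Banach theorem gives a linear $\ell\le q$ with $\ell(-[x])=q(-[x])$. Thus $\ell([x])<0$, while $\ell\ge0$ on $P$.

The function $\varphi(t)=\ell([t])$ is non-decreasing and midpoint concave on $I$, hence concave and continuous there. At every point of $I$ it has a non-decreasing supporting line; at $1$, use the left derivative. Let $\psi$ be the minimum of supporting lines chosen at $0$ and at the entries of $x$. Then $\psi$ is a test, $\psi\ge\varphi$ on $I$, and

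$$\sum_i\psi(x_i)=\ell([x])<0.$$

If $y\in K$ has entries in $I$, then $\sum_i\psi(y_i)\ge\ell([y])\ge0$. Every member of $K$ with largest entry $1$ is a limit of such lists, obtained by slightly raising any entries equal to $-a$. So $\psi$ is valid. This contradicts the hypothesis and proves the claim.

Now take $\varepsilon$ rational. The claim expresses $[x]+\varepsilon[1]$ by finitely many generators of $P$. The generators have integer coordinates, so the coefficients can be taken rational. Clearing denominators gives

$$[X]=[Y]+[W']-[W],\qquad X=x^{(n)}\oplus1^{(\varepsilon n)},$$

where all entries lie in $I$, $Y\in K$, and $W'$ is obtained from $W$ by moves. Thus $X\oplus W$ and $Y\oplus W'$ agree up to order and zeros. Moves preserve $H$, so for any list $Z$,

$$Z\oplus Y\oplus W\in H\quad\text{implies}\quad Z\oplus X\oplus W\in H. \qquad [1]$$

Choose $j$ with $W\oplus1^{(j)}\in K$. For every $k$, the list $Y^{(k)}\oplus W\oplus1^{(j)}$ is a mixture. Applying [1] $k$ times gives $X^{(k)}\oplus W\oplus1^{(j)}\in H$. Raise the entries of $W$ to $1$. The result consists of $nk$ copies of $x$ and, for large $k$, at most $2\varepsilon nk$ additional ones. Since $\varepsilon$ was an arbitrary positive rational, the lemma follows. //

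Say that $y$ is *dominated* by $z$ if $y\le z$ after the two lists have been suitably padded with zeros and permuted.

**Theorem 2.** Let a representable rule satisfy B1 and B2. Suppose that $x$ passes all its valid tests, and let $\delta>0$. Then there are $c>1$ and $N_0$ with the following property. If an ensemble on $N\ge N_0$ atoms has fewer than $c^N$ sets and asserts every list in $K_N$, then it asserts a list dominated by $(x+\delta)^{(k)}$ for some $k\ge1$.

**Proof.** The idea is that one set of a small ensemble must serve many comparisons at once, and so must assert their average. We shall be able to control that average on all but a small fraction of the atoms. The uncontrolled atoms will be absorbed by spare copies of the largest entry of $x$.

If $x\ge0$, the zero list will do. Otherwise, rescale and permute so that $x_1=1$ is the largest entry and $x_2<0$. If $a$ is finite, the test $\min(t+a,0)$ is valid. In any case, then, no entry of $x$ is below $-a$, and $a>0$. By shrinking the negative entries slightly and reducing $\delta$, we may suppose that all entries lie in $(-a,1]$, that $x_2=-b<0$, and that $\delta\le b$.

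**Step 1: making room.** We construct a mixture $v$ and a number $\eta>0$ such that, for some $n$,

$$(v+\eta)\oplus(1)\ \text{ is dominated by }\ (x+\delta)^{(n)}. \qquad [2]$$

Lemma 2 with $\varepsilon=\delta/16$ gives a mixture $x^{(n)}\oplus1^{(h)}\oplus0^{(f)}$. Concatenating copies of it if necessary, we have $h+1\le\delta n/8$. Call the following entries *surplus*: the $h$ extra ones, the $f$ extra zeros, and one of the $n$ copies of $x_1$. Choose $0<\theta\le b/2$ with $(h+1+f)\theta\le\delta n/8$.

Lower every surplus entry to $-\theta$, sharing the amount removed equally among the $n$ copies of $x_2$. The total moved is

$$(h+1)+(h+1+f)\theta\ \le\ \delta n/4.$$

Each copy of $x_2$ therefore rises by at most $\delta/4$, and stays at or below $-3b/4<-\theta$. So the operation is a sequence of transfers, and its result $v$ is a mixture.

Put $\eta=\min(\theta,\delta/2)$. In $v+\eta$, the surplus entries are at most zero, and every other entry is at most its counterpart in $(x+\delta)^{(n)}$. One copy of $x_1+\delta$ is left over to dominate the extra $1$. This proves [2].

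**Step 2: finding a set which serves many comparisons.** Let $d$ be the length of $v$. Write $v=\sum_j\lambda_jv_j$, where the $\lambda_j$ are finitely many positive weights summing to one, and each list $v_j\in K_d$ has no entry above $1$. Let $D$ denote relative entropy. By Pinsker's inequality, there is $\tau>0$ such that, for any probability vector $\nu$,

$$D(\nu\,\|\,\lambda)\le\tau\quad\text{implies}\quad\sum_j\nu_jv_j\le v+\eta. \qquad [3]$$

Put $N_0=d$ and $c=\exp\big(\tau/(2d(d+1))\big)$. Consider an ensemble as in the statement, with $m<c^N$ sets. With $g=\lfloor N/d\rfloor\ge N/(2d)$, we have

$$\ln m<\frac{\tau g}{d+1}. \qquad [4]$$

Draw $\sigma_1,\dots,\sigma_g$ independently from $\lambda$, and form the random list

$$R=v_{\sigma_1}\oplus\dots\oplus v_{\sigma_g}\oplus0^{(N-gd)}.$$

It always lies in $K_N$. So for some set $C$ of the ensemble, the event $E=\{R\in C^*\}$ has probability at least $1/m$.

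**Step 3: averaging.** Let $\mu$ be the distribution of $(\sigma_1,\dots,\sigma_g)$ given $E$, with marginals $\mu_i$. Subadditivity of entropy gives a familiar inequality, used for instance by Csiszár (1984):

$$\sum_{i=1}^gD(\mu_i\,\|\,\lambda)\ \le\ D(\mu\,\|\,\lambda^{\otimes g})\ =\ \ln\frac1{\Pr(E)}\ \le\ \ln m.$$

Let $\beta$ be the number of blocks $i$ with $D(\mu_i\,\|\,\lambda)>\tau$. By [4], $\beta<g/(d+1)$, that is, $\beta d<g-\beta$.

Since $C^*$ is convex, it contains the mean of $R$ given $E$. By [3], that mean has $g-\beta$ blocks which are at most $v+\eta$. The remaining blocks contain $\beta d<g-\beta$ entries, none above $1$. The mean is therefore dominated by $\big((v+\eta)\oplus(1)\big)^{(g-\beta)}$, and hence, by [2], by $(x+\delta)^{(n(g-\beta))}$. //

## 7. ONE SET, ONE SET PER ATOM, OR EXPONENTIALLY MANY

**Theorem 3.** For a rule satisfying B1-B3, exactly one of the following holds:

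(1) It is a sum rule, and $m(N)=1$ for all $N$.

(2) It is an anchored rule, and $m(N)=N$ for all large $N$.

(3) For some $c>1$, $m(N)\ge c^N$ for all large $N$.

An economical rule falls under (2) if and only if it is ignorant and learns.

**Proof.** The counts in (1) and (2) come from Theorem 1, and they make the three cases exclusive. Suppose that the rule is economical. Then $m(N)$ is finite for arbitrarily large $N$. For those $N$, the set $K_N$ is closed and has the properties in (K4). By padding with zeros, the same is true for every $N$. So the rule is representable.

Let $x$ pass all valid tests, and let $\delta>0$. Take $c$ and $N_0$ from Theorem 2, and choose $N\ge N_0$ with $m(N)<c^N$. Applying that theorem to a smallest representing ensemble, we find a member of $K$ dominated by some $(x+\delta)^{(k)}$. By (K4) and (K3), $x+\delta\in K$. Letting $\delta$ tend to zero, we conclude:

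$$K\text{ consists of exactly the lists which pass all valid tests.} \qquad [5]$$

If the rule does not learn, it is the sum rule with infinite margin. If it learns and is ignorant, then by [5] its valid tests satisfy conditions (i) and (ii) of section 5, so it is anchored. It remains to show that a rule which is not ignorant is a sum rule. For such a rule, (K4) gives $1^{(j)}\oplus(-1)\in K$ for some $j\ge1$.

**Many weak atoms can outweigh a strong one.** Fix $0<\varepsilon<1$. In the member $1^{(2j)}\oplus(-1,-1)$, keep one entry $1$. Divide the other ones into equal parts no larger than $\varepsilon$, and raise those parts to $\varepsilon$. By [5] and (T3),

$$u\oplus(1,-1)\in K,\qquad\text{where }u=\varepsilon^{(J)}\oplus(-1)$$

for some $J\ge1$. The list $w=(1,-1)$ is a permutation of $-w$. So (K2) gives $u\oplus u\in K$, and (K3) gives $u\in K$.

**Each $K_N$ is convex.** Let $x,y\in K_N$ have midpoint $z$. After a common rescaling, no entry exceeds $1$. Both $(1)\oplus x^{(J)}$ and $(1)\oplus y^{(J)}$ belong to $K$ and have largest entry $1$. By [5] and concavity, $(1)\oplus z^{(J)}\in K$.

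Apply (K2) to this list and $u$, cancelling $1$ against $-1$. We obtain $z^{(J)}\oplus\varepsilon^{(J)}\in K$, so $z\oplus(\varepsilon)\in K$ by (K3). This holds for every small $\varepsilon$, so $z\in K$. A closed set containing the midpoints of its pairs is convex.

**Convexity gives a sum rule.** Let $\kappa$ be the infimum of $x^+/x^-$ over members with $x^->0$. Averaging a member over all permutations gives a constant member, which cannot be negative. So $1\le\kappa<\infty$.

Suppose that $y^->0$ and $\rho=y^+/y^->\kappa$. Choose a member $x$, of length $n$ say, with $x^+/x^-<\rho$. Pad its positive and negative parts with zeros to length $n$ each, and average over permutations within each part. This gives $(x^+/n)^{(n)}\oplus(-x^-/n)^{(n)}\in K$. By (K3) and (K4), $(\rho,-1)\in K$. Writing $\mathbf e_s$ for the unit vectors, we have

$$y=\sum_{s:\,y_s>0}\ \sum_{t:\,y_t<0}\frac{y_s|y_t|}{y^+}\,(\rho\,\mathbf e_s-\mathbf e_t),$$

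so $y\in K$ by convexity and scaling. The case $\rho=\kappa$ follows because $K_N$ is closed. Thus the rule is the sum rule with margin $\kappa$. //

## 8. SNOW'S RULE IS SINGLED OUT AMONG THE ECONOMICAL RULES

Snow arrived at his rule by way of an impartiality assumption, which in effect denies any weight to the number of atoms in a disjunction. Theorem 3 allows that assumption to be replaced by economy together with any one of three other conditions.

**Theorem 4.** For an economical rule which satisfies B1-B3 and learns, the following are equivalent:

(a) It is Snow's rule for some $0<\pi<1/2$.

(b) Repetition causes no retraction: an ordering asserted for likelihoods $L$ is also asserted for $L^2$, which describes two independent observations of the same evidence.

(c) One Bayes factor serves for all domains: for some finite $B$, $s >e>$ **not** $s$ whenever $L(s)\ge B\,L(t)$ for every other atom $t$.

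(d) In at least one case, the rule asserts $S >e> T$ although the uniform prior gives $p(S\mid e)<p(T\mid e)$.

**Proof.** Condition (d) says that some member of $K$ has a negative sum. It is immediate that (a) implies (b) and (c). Condition (c) implies (d), by taking a large domain.

Suppose (b). Since the rule learns, $1^{(j)}\oplus(-b)\in K$ for some $j\ge1$ and $b>0$. Concatenate $n$ copies, where $nb^2>2$. Keep one entry $1$, and divide each of the other ones into $nj$ equal parts. The result is in $K$ by [5] and (T3). Squaring the likelihoods gives a member whose sum is

$$1+\frac{nj-1}{nj}-nb^2<0.$$

So (d) holds.

Suppose (d), and let $y\in K$ have largest entry $1$ and a negative sum. No sum rule has such a member, so the rule is anchored. Let $\psi$ be a valid test, with left derivative $\alpha\ge0$ at zero. Then $\psi(t)\le\alpha t$ for all $t$, and

$$0\le\sum_i\psi(y_i)\le\alpha\sum_iy_i.$$

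Hence $\alpha=0$. So $\psi$ is nowhere positive, and it vanishes on $[0,\infty)$.

A list with largest entry $M>0$ passes such a test just in case every $x_i/M$ lies in the zero set of $\psi$, which is a closed half-line or the whole line. Taken together, the valid tests therefore say that $\min_i x_i\ge-aM$. Learning gives $a>0$, and ignorance gives $a<1$. This is Snow's rule with $\pi=a/(1+a)$. //

## 9. SOME RULES WHICH HAVE NO SMALL ENSEMBLE

Fix a Bayes factor $B>1$. The *matching rule* asserts $S >e> T$ when the atoms $t$ of $T\setminus S$ can be assigned to distinct atoms $s$ of $S\setminus T$ with $L(s)\ge B\,L(t)$. By concatenation, any rule satisfying B1 and B2 which accepts all Bayes factors of at least $B$ between atoms must make these assertions. So the matching rule is the most cautious way to extend that standard to disjunctions.

A list satisfies the rule just in case, for every $t>0$, it has at least as many entries $\ge Bt$ as entries $\le-t$. Properties (K1)-(K3) follow from this description. The rule learns and meets condition (b) of Theorem 4. It is not Snow's rule, since one atom is never ranked above a disjunction of two others. It is therefore exponential.

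Another familiar proposal raises the likelihood to a power $r$ before applying Bayes' formula (see Grünwald and van Ommen, 2017). Starting from the uniform prior, a small ensemble cannot imitate this even to within a constant factor.

**Corollary.** Let $r>0$, $r\ne1$, and $A\ge1$. There is $c>1$ such that, for all large $N$, an ensemble on $N$ atoms needs at least $c^N$ sets if it is to assert $S >e> T$

$$\text{whenever }\sum_{S\setminus T}L^r\ge\sum_{T\setminus S}L^r,\qquad\text{and only when }A\sum_{S\setminus T}L^r\ge\sum_{T\setminus S}L^r.$$

**Proof.** The rule defined by the first inequality satisfies (K1)-(K4). It asserts both $(1,-2^{-1/r},-2^{-1/r})$ and the negative of that list. One of the two has a negative sum, so, as in the proof of Theorem 4, every valid test vanishes on $[0,\infty)$. The rule also asserts $1^{(j)}\oplus(-b)$ whenever $j\ge b^r$. So every valid test vanishes everywhere.

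Choose $b$ with $b^r>2^rA$, and apply Theorem 2 with $x=(1,-b-1)$ and $\delta=1$. An ensemble with fewer than $c^N$ sets asserts a list dominated by some $(2,-b)^{(k)}$. Any such list violates the second inequality. //

Case (3) of Theorem 3 includes rules with no finite ensemble, but its lower bound cannot be made superexponential. Let

$$\varphi(t)=\max\{\min(t,2t),\ \min(t,3t+\tfrac14)\}.$$

Assert the lists which pass Snow's test with $a=1/2$ and also pass $\varphi$, treated as if it were a test. The function $\varphi$ satisfies (T2), and all of (T1) except concavity. That is all the proof of Theorem 1 needed for (K1)-(K4) and closedness.

Fixing the position of the largest entry, and one of the two concave branches of $\varphi$ at each atom, covers $K_N$ by $N2^N$ convex subsets. However, $(8,-1,-1,-3)$ and $(8,-1,-3,-1)$ are asserted, while their midpoint is not. The rule is thus neither a sum rule nor anchored, and $c^N\le m(N)\le N2^N$ for some $c>1$ and all large $N$.

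## 10. A NOTE ON ASSUMPTION B3

Theorem 3 is false without B3. Consider the rule which demands two witnesses. It asserts the non-negative lists, and also any list with two entries of at least $2b$, where $-b<0$ is its least entry.

Property (K1) is clear. For (K2), let $-b$ be the least entry occurring in $u\oplus w$ or $v\oplus(-w)$; we may suppose $b>0$. No entry of $w$ exceeds $b$ in absolute value. So the two witnesses in the list containing $-b$ belong to $u$ or $v$, and they serve for $u\oplus v$. The rule therefore satisfies B1 and B2. It violates B3, since it asserts $(2,-1)^{(2)}$ but not $(2,-1)$.

One convex set for each pair of witnesses suffices to represent this rule. For $N\ge5$, no fewer will do. The lists with $2$ on a pair of atoms and $-1$ elsewhere are all asserted, and the midpoint of any two is not. So $m(N)=N(N-1)/2$.

Much survives nevertheless, because Theorem 2 does not use B3. For any economical rule satisfying B1 and B2, a list $x$ which passes the valid tests has, for every $\delta>0$, some replicate $(x+\delta)^{(k)}$ in $K$. Any further restriction which such a rule imposes disappears when the likelihoods are changed slightly and a suitable irrelevant question is added to the domain.

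## 11. CONCLUSIONS

With no limit on its size, an ensemble can express nearly any way of responding to likelihoods. With a subexponential limit, and under B1-B3, only two ways remain. The believer may compare total likelihoods with a margin, which takes one set and cannot combine ignorance with learning. Or the believer may measure the likelihoods against the best supported atom, which takes one set per atom and always combines them.

The form of Snow's ensemble is thus the general form of an economical departure from a single set, for rules of this kind. If the believer also declines to abandon a conclusion upon seeing the same evidence again, then the only choice left is the value of Snow's parameter.
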